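\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\Sq}{\mathbb S^2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bR}{\mathbf R}
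\newcommand{\m}{\mathsf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A nonsmooth maximum principle for path-dependent systems]{A nonsmooth maximum principle for path-dependent stochastic evolution equations with Lipschitz coefficients and strongly monotone principal part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive first-order necessary conditions for the recursive optimal control of path-dependent stochastic evolution equations with delayed control. The coefficients are only Lipschitz continuous, and the principal part may be nonlinear, subject to a strong monotonicity condition. The adjoint processes are adapted to the original filtration. They solve an anticipated backward equation driven by the dual predictable projection of a vector measure. Wherever the drift and the diffusion have one-sided directional derivatives along the optimal trajectory, the adjoint inclusion holds with a possibly nonconvex subset of the Michel--Penot subdifferential of the Hamiltonian. Elsewhere it holds with the Michel--Penot subdifferential and a defect term, proportional to the oscillation of the difference quotients. Two finite-dimensional examples show that this term cannot be omitted, even if Clarke's generalized gradient is used. For a convex control domain we obtain a pointwise variational inequality, which contains the maximum principle of Liu, Song and Wang. For a Borel control domain and no control delay, we obtain a minimum condition over the control values that leave the diffusion unchanged.
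\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the optimal control of the \emph{path-dependent stochastic evolution equation} (PSEE for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=b\big(t,x_t,x(t),u_\mu(t)\big)dt+\sigma\big(t,x_t,x(t),u_\mu(t)\big)dw(t),\quad t\in[0,T],\\
x(0)&=\gamma,
\end{aligned}\right.
\end{equation}
in a Gelfand triple $V\subset H\subset V^*$. The cost is $J(u):=y(0)$, where $(y,z)$ solves the backward stochastic differential equation (BSDE for short)
\begin{equation}\label{cost}
\left\{\begin{aligned}
-dy(t)&=f\big(t,x_t,x(t),y(t),z(t),u_\mu(t)\big)dt-z(t)dw(t),\quad t\in[0,T],\\
y(T)&=h(x).
\end{aligned}\right.
\end{equation}
Here $w$ is a cylindrical $Q$-Wiener process, $x_t=x(\cdot\wedge t)$ is the stopped path in $C([0,T];H)$, and $u_\mu(t)=\int u(t+s)\mu(ds)$ for a finite signed measure $\mu$ on $(-\infty,0]$. The present value $x(t)$ enters as an element of $V$ and $b$ takes values in $V^*$, so the unbounded operators are part of $b$ and $\sigma$. All coefficients may be random.

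The local maximum principle for recursive costs goes back to Peng \cite{Peng93}. For delayed systems the adjoint equation is an anticipated BSDE in the sense of Peng and Yang \cite{PY}; see Chen and Wu \cite{CW} and Guatteri and Masiero \cite{GM}. General path dependence was treated by Hu and Peng \cite{HP} in finite dimensions.

The closest earlier work is that of Liu, Song and Wang \cite{LSW}. Their Theorem 5.1 is a maximum principle for \eqref{state}--\eqref{cost} with a convex control domain. It requires a linear principal part, continuously Fr\'echet differentiable coefficients with bounded derivatives, and a terminal cost that depends on one integral of the path. It also imposes three conditions, (C0)--(C2), on the operator-valued measures that represent the path derivatives. Cheng \cite{Cheng} has since treated infinite delay, and Liu and Wang \cite{LW} have treated jumps. Second-order conditions for nonconvex domains are given in \cite{MSWZ,Li} for delay equations and in \cite{LT,HLT} for evolution equations. All these works use derivatives of the coefficients in the state.

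Such hypotheses leave out basic examples. The running maximum of a path is not differentiable, and neither is the generator $|z|$. A Nemytskii operator on $L^2(0,1)$ is Fr\'echet differentiable only if it is affine. Even the linear coefficient $x(t/2)$ violates (C1), because no finite measure dominates uncountably many Dirac masses.

For ordinary differential equations, Clarke \cite{Cl83} removed differentiability by turning the adjoint equation into an inclusion. The stochastic results known to us for nonsmooth dynamics concern finite-dimensional equations without memory. Mezerdi \cite{Me} treats a Lipschitz drift. Bahlali, Djehiche and Mezerdi \cite{BDM} treat Lipschitz coefficients on an enlarged space on which the initial state is randomized. Menoukeu-Pamen and Tangpi \cite{MT} use nondegenerate noise to treat measurable drifts. The general obstacle is a lack of compactness. After smoothing, both the derivatives of $(b,\sigma)$ and the adjoint pairs $(p,q)$ converge only weakly, and the limit of their product is not identified.

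We prove a maximum principle (Theorem~\ref{thm:main}) under the assumptions (A1)--(A3) that we use for well-posedness. Apart from measurability and integrability, these are Lipschitz continuity and strong monotonicity. Let
\[
\cH=\la b,p\ra+\la\sigma,q\ra+kf
\]
be the Hamiltonian, and let $\xi(t)$ denote the process that replaces its gradient in the adjoint equations. The results are as follows.
\begin{itemize}
\item In general, $\xi(t)\in\partial^\diamond\cH+r(t)N(t)$. Here $\partial^\diamond$ is the Michel--Penot subdifferential, the set $N(t)$ measures the failure of $(b,\sigma)$ to have directional derivatives, and the $L^2$ norm of $r\ge0$ is bounded by a structural constant.
\item At almost every point where $(b,\sigma)$ has one-sided directional derivatives, there is no defect term and $\xi(t)$ lies in a possibly nonconvex subset $\partial^\flat\cH$ of $\partial^\diamond\cH$. The costs $f$ and $h$ need only be Lipschitz, and the noise may be degenerate.
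\item For a convex control domain the variational inequality of \cite{LSW} holds. For $\mu=\delta_0$ and a Borel domain, the optimal control minimizes $\cH$ among the control values that give the same diffusion.
\item The defect term is necessary (Proposition~\ref{prop:counter}). The direct analogue of Clarke's principle fails in $\R^3$ for deterministic Lipschitz coefficients and an uncontrolled diffusion. It also fails in $\R^2$ for a random Lipschitz drift and a linear diffusion.
\end{itemize}
For G\^ateaux differentiable data the adjoint system is linear and uniquely solvable, and we recover \cite[Theorem 5.1]{LSW} without (C0)--(C2). Our conditions are of first order. We do not treat jumps or spike variations that change the diffusion, so in these respects \cite{LW,MSWZ,Li,LT,HLT} are not covered.

The proof avoids taking limits of adjoint processes. We first pass to a tangent problem, in which the oscillation of the difference quotients appears as a penalty. We then perturb both the values and the arguments of the tangent coefficients. A single proximal subgradient of the resulting value function supplies all the multipliers. The point at which it exists is irrelevant, because every increment of the tangent coefficients is controlled by the generalized derivatives along the optimal trajectory.

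Several ingredients are borrowed. Multipliers were obtained from proximal analysis of a value function by Clarke \cite{Cl86}, and perturbing the argument of the coefficients is his decoupling device \cite{Cl93}. Linearizing before applying a nonconvex calculus appears in finite dimensions in Gfrerer \cite{Gf}. Harder and Wachsmuth \cite{HW} obtained pointwise nonconvex multiplier conditions for a class of problems in Lebesgue spaces by a different method. Adjoint processes are viewed as multipliers on a space of It\^o processes in \cite{Bi,JS}; see also the transposition method of \cite{LZ}. Our spike variations are of the diffuse type used in \cite{LY}. Backward evolution equations with finite-variation drivers are studied in \cite{LSW,HLT}.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:eq} contains the estimates for the state system and the weak form of the adjoint equations. Section~\ref{sec:der} introduces the generalized derivatives and constructs the multipliers. The maximum principle, a sufficient condition and the counterexamples are in Section~\ref{sec:smp}. Two applications are given in Section~\ref{sec:app}.

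\section{Preliminaries}\label{sec:pre}

Let $V$, $H$, $H_1$ and $\mathcal K$ be real separable Hilbert spaces, with $V$ densely and continuously embedded in $H$, so that $V\subset H\subset V^*$. All inner products and dual pairings are written $\la\cdot,\cdot\ra$. Let $w$ be a cylindrical $Q$-Wiener process in $\mathcal K$ on a complete probability space $(\Omega,\cF,P)$, with augmented natural filtration $(\cF_t)$. We write $\mathcal L_2^0(B)$ for the Hilbert--Schmidt operators from $Q^{1/2}\mathcal K$ into a Hilbert space $B$, and we set
\[
\cC=C([0,T];H),\qquad \mathcal Z=\mathcal L_2^0(\R),\qquad W=V^*\times\mathcal L_2^0(H),\qquad E=\cC\times V\times\R\times\mathcal Z\times H_1.
\]
Products carry the $\ell^2$ sum of the norms, and $W^*=V\times\mathcal L_2^0(H)$. A generic element of $E$ is $\theta=(\bx,x,y,z,v)$.

For a separable Banach space $B$, let $\LL(B)$ be the space of progressively measurable $B$-valued processes with $\E\int_0^T\|\phi\|^2dt<\infty$. Let $\Sq(B)$ be the space of continuous adapted processes with $\E\sup_t\|\phi(t)\|^2<\infty$. The norms of $\LL(B)$, of $L^2(\cF_T;B)$ and of products of such spaces are denoted by $\|\cdot\|_2$. Unless stated otherwise, ``a.e.'' refers to $dt\times dP$.

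By Singer's theorem (see \cite{DU}), $\cC^*$ is the space of $H$-valued Borel measures of bounded variation on $[0,T]$, with the variation norm. Measurability of maps into $\cC^*$ or $E^*$ is understood in the weak$^*$ sense. The norm of such a map is measurable, since $\cC$ and $E$ are separable.

We need one fact from nonsmooth analysis.

\begin{lemma}\label{lem:prox}
Let $\cV$ be a real Lipschitz function on a Hilbert space $\mathbb W$. There exist $\bz_0\in\mathbb W$, $\bz^*\in\mathbb W^*$ and $c>0$ such that
\[
\cV(\bz_0+\bz)\ge\cV(\bz_0)+\la\bz^*,\bz\ra-c\|\bz\|^2\quad\text{for all }\bz\in\mathbb W.
\]
\end{lemma}

\begin{proof}
The density theorem for proximal subgradients \cite[Chapter 1, Theorem 3.1]{CLSW} gives the inequality for $\bz$ near $0$. Since $\cV$ is Lipschitz, it holds for all $\bz$ after $c$ is enlarged.
\end{proof}

\section{PSEEs and backward equations driven by random measures}\label{sec:eq}

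\subsection{The state system}

Write $\Phi=(b,\sigma)$. We regard the coefficients as maps
\[
\Phi:[0,T]\times\Omega\times E\to W,\qquad f:[0,T]\times\Omega\times E\to\R,\qquad h:\Omega\times\cC\to\R,
\]
and impose the following conditions.
\begin{itemize}
\item[(A1)] For each $\theta$ and $\bx$, we have $\Phi(\cdot,\theta)\in\LL(W)$, $f(\cdot,\theta)\in\LL(\R)$ and $h(\bx)\in L^2(\cF_T;\R)$. The maps $\Phi(t,\cdot)$ and $f(t,\cdot)$ depend on $\bx$ only through $\bx(\cdot\wedge t)$, and $\Phi$ does not depend on $(y,z)$.
\item[(A2)] There is $L>0$ such that $\Phi(t,\cdot)$, $f(t,\cdot)$ and $h$ are $L$-Lipschitz for all $(t,\omega)$.
\item[(A3)] There are $\alpha>0$ and $\lambda\ge0$ such that, for all values of the arguments,
\[
2\la b(t,\bx,x,v)-b(t,\bx,x',v),x-x'\ra+\|\sigma(t,\bx,x,v)-\sigma(t,\bx,x',v)\|^2\le-\alpha\|x-x'\|_V^2+\lambda\|x-x'\|_H^2.
\]
\end{itemize}
A constant is called \emph{structural} if it depends only on $T,L,\alpha,\lambda$. Put
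\[
\mathbb H=\LL(W)\times\LL(\R)\times L^2(\cF_T;\R),\qquad
\mathbb Y=\big(\LL(V)\cap\Sq(H)\big)\times\Sq(\R)\times\LL(\mathcal Z).
\]
Given $\gamma\in H$, $v\in\LL(H_1)$ and a \emph{residual} $e=(e^b,e^\sigma,e^f,e^h)\in\mathbb H$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=[b(t,\theta(t))+e^b(t)]dt+[\sigma(t,\theta(t))+e^\sigma(t)]dw(t),& x(0)&=\gamma,\\
-dy(t)&=[f(t,\theta(t))+e^f(t)]dt-z(t)dw(t),& y(T)&=h(x)+e^h,
\end{aligned}\right.
\end{equation}
where $\theta(t)=(x_t,x(t),y(t),z(t),v(t))$. We abbreviate $e^\Phi=(e^b,e^\sigma)$.

\begin{theorem}\label{thm:wp}
Under (A1)--(A3), system \eqref{sys} has a unique solution $(x^e,y^e,z^e)\in\mathbb Y$. There is a structural constant $C_0$ such that
\begin{align}
\|x^e-x^0\|_{\Sq(H)}+\|x^e-x^0\|_{\LL(V)}&\le C_0\|e^\Phi\|_2,\label{est-x}\\
y^0(0)-y^e(0)&\le C_0\big(\|e^\Phi\|_2+\|(e^f)^-\|_2+\|(e^h)^-\|_2\big).\label{est-y}
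\end{align}
\end{theorem}

\begin{proof}
Let $(\Delta b,\Delta\sigma)$ be the increment of $\Phi$ when its $V$-argument alone changes by $\Delta x$. By (A2), (A3) and Young's inequality, every $g=(g^b,g^\sigma)\in W$ satisfies
\begin{equation}\label{mono}
2\la\Delta b+g^b,\Delta x\ra+\|\Delta\sigma+g^\sigma\|^2\le-\tfrac\alpha2\|\Delta x\|_V^2+\lambda\|\Delta x\|_H^2+C\|g\|_W^2.
\end{equation}
Freeze the path argument at a process in $\Sq(H)$. The forward coefficients are then continuous, monotone and of linear growth on $V$, and they are coercive by \eqref{mono}. By the Krylov--Rozovskii theorem \cite[Theorem 4.2.4]{PR}, the frozen equation has a unique solution in $\LL(V)\cap\Sq(H)$.

Consider two frozen equations, whose paths differ by $\Delta\bx$ and whose residuals differ by $e^\Phi$. Apply It\^o's formula \cite[Theorem 4.2.5]{PR} to the squared $H$-norm of the difference $\Delta x$ of the solutions. By \eqref{mono} and the inequalities of Gronwall and Burkholder--Davis--Gundy,
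\[
\E\sup_{s\le t}\|\Delta x(s)\|_H^2+\E\int_0^t\|\Delta x\|_V^2ds\le C\,\E\int_0^t\Big(\sup_{s'\le s}\|\Delta\bx(s')\|_H^2+\|e^\Phi(s)\|^2\Big)ds.
\]
Hence some power of the map from the frozen path to the solution is a contraction of $\Sq(H)$. This gives $x^e$, and Gronwall's inequality gives \eqref{est-x}.

The backward equation is a Lipschitz BSDE, so it is uniquely solvable \cite{EPQ,FT}. Linearize the increment of $f$ in $(y,z)$ with coefficients bounded by $L$, and let $\Gamma>0$ be the corresponding stochastic exponential. Its $\Sq$ norm is bounded by a structural constant, and
\[
y^0(0)-y^e(0)=\E\Big[\Gamma(T)\big(h(x^0)-h(x^e)-e^h\big)+\int_0^T\Gamma(t)\big(\Delta f(t)-e^f(t)\big)dt\Big].
\]
Here $\Delta f$ is the change of $f$ when $x^e$ is replaced by $x^0$ and $(y^e,z^e,v)$ is kept fixed. Now \eqref{est-y} follows from (A2) and \eqref{est-x}.
\end{proof}

\subsection{Anticipated backward equations and their weak form}

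The adjoint of a path derivative, applied to a single vector, is an element of $\cC^*$. We work with these $H$-valued measures directly, so operator-valued representing measures are not needed.

\begin{definition}
A \emph{multiplier} is a pair $\Xi=(\xi,\eta^h)$, where
\[
\xi=(\eta,\xi^x,\xi^y,\xi^z,\xi^v):[0,T]\times\Omega\to E^*=\cC^*\times V^*\times\R\times\mathcal Z\times H_1
\]
is progressively measurable, $\eta^h:\Omega\to\cC^*$ is $\cF_T$-measurable, both have square integrable norms, and $\eta(t)$ is carried by $[0,t]$ a.e.
\end{definition}

A multiplier defines the random measure
\[
\m=\eta^h+\int_0^T\eta(t)dt,
\]
where the integral is taken in the weak$^*$ sense for each $\omega$. We have $\E\|\m\|^2<\infty$. The mass of $\m$ near time $s$ involves $\eta(t)$ for $t\ge s$, so $\m$ is anticipative.

\begin{lemma}\label{lem:proj}
There is a unique predictable c\`adl\`ag $H$-valued process $F$, with $F(0)=0$ and square integrable total variation, such that
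\begin{equation}\label{proj}
\E\int_{(0,T]}\la X(s),\m(ds)\ra=\E\int_{(0,T]}\la X(s),dF(s)\ra
\end{equation}
for all bounded predictable $H$-valued $X$. The identity also holds for $X\in\Sq(H)$.
\end{lemma}

\begin{proof}
Let $A$ be the dual predictable projection of the increasing process $|\m|((0,t])$. Then $\E A(T)^2\le4\E\|\m\|^2$; see \cite[Chapter VI]{DM}. The left side of \eqref{proj} is bounded in absolute value by $\E\int\|X\|_HdA$. By the Riesz representation theorem it equals $\E\int\la X,\zeta\ra dA$ for a predictable $\zeta$ with $\|\zeta\|_H\le1$. Take $F=\int\zeta\,dA$. The difference of two such processes is a predictable martingale of finite variation, and so it vanishes. The last assertion follows by truncation.
\end{proof}

We call $F$ the dual predictable projection of $\m$. The \emph{adjoint equations} associated with $\Xi$ are
\begin{equation}\label{adj}
\left\{\begin{aligned}
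p(t)&=F(T)-F(t)+\int_t^T\xi^x(s)ds-\int_t^Tq(s)dw(s)\quad\text{in }V^*,\\
k(t)&=1+\int_0^t\xi^y(s)ds+\int_0^t\xi^z(s)dw(s).
\end{aligned}\right.
\end{equation}
They are required to hold a.e., and we then identify $p$ and $k$ with the right sides.

To state their weak form, let $\mathbb X$ be the linear space of all $\chi=(X,Y,Z)\in\mathbb Y$ such that
\[
dX=\phi^bdt+\phi^\sigma dw,\quad X(0)=0,\qquad -dY=\phi^fdt-Zdw,\quad Y(T)=\phi^h
\]
for some $(\phi^b,\phi^\sigma,\phi^f,\phi^h)\in\mathbb H$. This element of $\mathbb H$ is unique, and we denote it by $D\chi$. For $v\in\LL(H_1)$ put
\[
\Theta(\chi,v)(t)=(X_t,X(t),Y(t),Z(t),v(t)),\qquad \Lambda(\chi,v)=(\Theta(\chi,v),X).
\]
Thus $\Lambda$ is a linear map into $\mathbb A:=\LL(E)\times L^2(\cF_T;\cC)$. A multiplier acts continuously on $\mathbb A$ by
\[
\la\Xi,(a,a^h)\ra=\E\int_0^T\la\xi(t),a(t)\ra dt+\E\la\eta^h,a^h\ra.
\]
Elements of $\mathbb H^*=\LL(W^*)\times\LL(\R)\times L^2(\cF_T;\R)$ are written $\pi=(p,q,k,\kappa)$.

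\begin{proposition}\label{prop:weak}
Let $\Xi$ be a multiplier and $\pi\in\mathbb H^*$. The identity
\begin{equation}\label{dual}
\la\pi,D\chi\ra=Y(0)+\la\Xi,\Lambda(\chi,0)\ra\quad\text{for all }\chi\in\mathbb X
\end{equation}
holds if and only if $(p,q,k)$ satisfies \eqref{adj} and $\kappa=k(T)$.
\end{proposition}

\begin{proof}
By linearity we may treat the cases $X=0$ and $(Y,Z)=0$ separately.

Let $\tilde k$ be the right side of the second equation in \eqref{adj}. It\^o's formula for $\tilde kY$ gives
\[
Y(0)+\E\int_0^T\big(\xi^yY+\la\xi^z,Z\ra\big)dt=\E\Big[\tilde k(T)\phi^h+\int_0^T\tilde k\phi^fdt\Big].
\]
By martingale representation, $(\phi^f,\phi^h)$ is arbitrary. So \eqref{dual} for $X=0$ is equivalent to $k=\tilde k$ and $\kappa=\tilde k(T)$.

Since $\la\eta(t),X_t\ra=\la\eta(t),X\ra$ and $X(0)=0$, Lemma~\ref{lem:proj} shows that \eqref{dual} for $(Y,Z)=0$ reads
\begin{equation}\label{dual-x}
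\E\int_0^T\big(\la\phi^b,p\ra+\la\phi^\sigma,q\ra\big)dt=\E\int_0^T\la\xi^x,X\ra dt+\E\int_{(0,T]}\la X,dF\ra.
\end{equation}
Put $R(t)=F(t)+\int_0^t\xi^xds$. This is an adapted $V^*$-valued process with square integrable variation. Write $R(T)=\E R(T)+\int_0^T\tilde q\,dw$ with $\tilde q\in\LL(\mathcal L_2^0(V^*))$, and set
\[
\tilde p(t)=\E^{\cF_t}[R(T)-R(t)]=R(T)-R(t)-\int_t^T\tilde q\,dw.
\]
Taking conditional expectations shows that the first equation in \eqref{adj} is equivalent to $(p,q)=(\tilde p,\tilde q)$ a.e.

Call $X$ \emph{regular} if $\phi^b\in\LL(V)$ and $\phi^\sigma\in\LL(\mathcal L_2^0(V))$. Every such pair defines an admissible $X$, and for it the right side of \eqref{dual-x} equals $\E\int\la dR,X\ra$. By Fubini's theorem, the part $\int_0^\cdot\phi^bds$ of $X$ contributes $\E\int_0^T\la\tilde p,\phi^b\ra dt$. Since $R$ is adapted, the martingale part $M$ contributes
\[
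\E\la R(T),M(T)\ra=\E\int_0^T\la\tilde q,\phi^\sigma\ra dt.
\]
Hence \eqref{dual-x} holds for all regular $X$ if and only if $(p,q)=(\tilde p,\tilde q)$.

It remains to pass from regular to general $X$. Let $\Pi_n$ be the spectral projection onto $[0,n]$ of the self-adjoint operator in $H$ associated with the inner product of $V$. It maps $V^*$ boundedly into $V$. On each of $V$, $H$ and $V^*$ it is a contraction and converges strongly to the identity. Thus $\Pi_nX$ is regular. Moreover $\Pi_nX\to X$ in $\cC$ almost surely, because a continuous path has compact range. Dominated convergence gives \eqref{dual-x} for $X$.
\end{proof}

\section{Generalized path derivatives and their multipliers}\label{sec:der}

\subsection{Subdifferentials and oscillation}

Let $B$ be a separable Banach space and fix a base point $\bar a\in B$. For a Lipschitz map $\varphi$ on $B$ we write
\[
\varphi_\eps(a)=\frac{\varphi(\bar a+\eps a)-\varphi(\bar a)}{\eps},\qquad\eps>0.
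\]
We call $\varphi$ \emph{directionally differentiable} at $\bar a$ if $\varphi_\eps(a)$ converges in norm as $\eps\downarrow0$, for every $a$. The limit need not be linear in $a$. For real-valued $\varphi$, the upper Dini derivative and the Michel--Penot derivative \cite{MP} are
\[
\hat\varphi(a)=\limsup_{\eps\downarrow0}\varphi_\eps(a),\qquad
\varphi^\diamond(d)=\sup_{a\in B}\,\limsup_{\eps\downarrow0}\big[\varphi_\eps(a+d)-\varphi_\eps(a)\big].
\]
Both are Lipschitz and positively homogeneous, $\varphi^\diamond$ is sublinear, and
\begin{equation}\label{dini}
\hat\varphi(a+d)-\hat\varphi(a)\le\limsup_{\eps\downarrow0}\big[\varphi_\eps(a+d)-\varphi_\eps(a)\big]\le\varphi^\diamond(d).
\end{equation}

\begin{definition}
The Michel--Penot subdifferential $\partial^\diamond\varphi(\bar a)$ is the set of $\xi\in B^*$ with $\xi\le\varphi^\diamond$. We denote by $\partial^\flat\varphi(\bar a)$ the set of $\xi\in B^*$ for which there is a single sequence $(a_j)$ in $B$ such that
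\[
\la\xi,d\ra\le\liminf_{j\to\infty}\big[\hat\varphi(a_j+d)-\hat\varphi(a_j)\big]\quad\text{for all }d\in B.
\]
\end{definition}

Let $\partial^\circ$ denote Clarke's generalized gradient. By \eqref{dini},
\[
\partial^\flat\varphi(\bar a)\subset\partial^\diamond\varphi(\bar a)\subset\partial^\circ\varphi(\bar a).
\]
The first two sets reduce to the derivative when $\varphi$ is G\^ateaux differentiable at $\bar a$, and to the usual subdifferential when $\varphi$ is convex. For $\varphi(s)=-|s|$ on $\R$, we have $\partial^\flat\varphi(0)=\{-1,1\}$ and $\partial^\diamond\varphi(0)=[-1,1]$.

\begin{definition}
For an $L$-Lipschitz map $\varphi$ from $B$ to a Hilbert space, the \emph{oscillation} at $\bar a$ is
\[
\osc_\varphi(d)=\sup_{a\in B}\,\limsup_{\eps,\eps'\downarrow0}\big\|(\varphi_\eps-\varphi_{\eps'})(a+d)-(\varphi_\eps-\varphi_{\eps'})(a)\big\|.
\]
The \emph{defect set} is $N_\varphi(\bar a)=\{\xi\in B^*:\xi\le\osc_\varphi\}$.
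\end{definition}

The oscillation is a seminorm bounded by $2L\|\cdot\|$. By the Cauchy criterion, it vanishes identically if and only if $\varphi$ is directionally differentiable at $\bar a$. It does not change when a directionally differentiable map is added to $\varphi$. The defect set therefore acts only on those variables, and that part of the past, on which the remaining irregular part of $\varphi$ depends.

\subsection{Tangent coefficients}

For the rest of this section, assume (A1)--(A3) and fix $(\bar\theta,\bar x)\in\mathbb A$. Difference quotients and derivatives of $\Phi(t,\cdot)$ and $f(t,\cdot)$ are taken at $\bar\theta(t)$, and those of $h$ at $\bar x$. For $(p,q,k)\in W^*\times\R$, the \emph{Hamiltonian} is
\begin{equation}\label{ham}
\cH(t,\theta)=\la b(t,\theta),p\ra+\la\sigma(t,\theta),q\ra+kf(t,\theta).
\end{equation}
When $p,q,k$ are processes, they are evaluated at $t$. We write $N(t)=N_{\Phi(t,\cdot)}(\bar\theta(t))$.

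\begin{lemma}\label{lem:tangent}
There is a map $\Psi$ with $\Psi(t,0)=0$ such that $(\Psi,\hat f,\hat h)$ satisfies (A1)--(A3) with the same constants, and the following holds. Put
\[
\rho(t,a)=\limsup_{\eps\downarrow0}\|\Phi_\eps(t,a)-\Psi(t,a)\|_W.
\]
For a.e.\ $(t,\omega)$, all $(p,q)\in W^*$ and all $k,r_0\ge0$, the function
\begin{equation}\label{K}
K(t,a)=\la\Psi(t,a),(p,q)\ra+k\hat f(t,a)+r_0\rho(t,a)
\end{equation}
satisfies
\begin{equation}\label{K-inc}
K(t,a+d)-K(t,a)\le\cH^\diamond(t,d)+\big(r_0+\|(p,q)\|\big)\osc_{\Phi(t,\cdot)}(d),\qquad a,d\in E.
\end{equation}
If in addition $\Phi(t,\cdot)$ is directionally differentiable at $\bar\theta(t)$, then $K(t,\cdot)=\hat\cH(t,\cdot)$.
\end{lemma}

\begin{proof}
The upper limits may be taken over rational $\eps$, so $\hat f$ and $\hat h$ have the required measurability. Each $\Phi_\eps$ satisfies the conditions on $\Phi$ in (A1)--(A3). These conditions are preserved by convex combinations and by pointwise limits, since the left side of (A3) is convex in $(b,\sigma)$.

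Let $(a_i)$ be dense in $E$. The sequence
\[
\big(2^{-i}(1+\|a_i\|)^{-1}\Phi_{1/n}(\cdot,a_i)\big)_{i\ge1},\qquad n\ge1,
\]
is bounded in the Hilbert space $\ell^2(\LL(W))$. By Mazur's lemma and passage to a subsequence, there are convex combinations $\Psi_j$ of $\{\Phi_{1/n}:n\ge j\}$ that converge at every $a_i$ outside one progressively measurable null set. They are equi-Lipschitz, so outside this set they converge at every $a\in E$. Let $\Psi$ be the limit, and put $\Psi=\Phi_1$ on the null set.

Fix $(t,\omega)$ outside the null set and write $\Delta\varphi=\varphi(a+d)-\varphi(a)$. For every $\delta>0$, the vector $\Delta\Psi$ lies in the closed convex hull of $\{\Delta\Phi_{\eps'}:\eps'<\delta\}$. Therefore
\[
\Delta\rho\le\limsup_{\eps\downarrow0}\|\Delta\Phi_\eps-\Delta\Psi\|\le\osc_{\Phi(t,\cdot)}(d).
\]
By \eqref{dini} and $k\ge0$, we also have
\[
\la\Delta\Psi,(p,q)\ra+k\Delta\hat f\le\limsup_{\eps\downarrow0}\big[\Delta\cH_\eps+\la\Delta\Psi-\Delta\Phi_\eps,(p,q)\ra\big].
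\]
These two estimates give \eqref{K-inc}. At a point of directional differentiability, $\Psi=\lim_\eps\Phi_\eps$. Then $\rho=0$ and $K=\hat\cH$.
\end{proof}

The function $\rho$ is progressively measurable and $2L$-Lipschitz. It vanishes at $a=0$ and does not depend on $(y,z)$. We thus have Lipschitz maps $\bG:\mathbb A\to\mathbb H$ and $\bR:\mathbb A\to\LL(\R)$ given by
\[
\bG(a,a^h)=\big(\Psi(\cdot,a(\cdot)),\hat f(\cdot,a(\cdot)),\hat h(a^h)\big),\qquad\bR(a,a^h)=\rho(\cdot,a(\cdot)).
\]
For $(v,g,l)\in\LL(H_1)\times\LL(V^*)\times\LL(\R)$, Theorem~\ref{thm:wp} gives a unique solution $\chi=(X,Y,Z)\in\mathbb X$ of the \emph{tangent system}
\begin{equation}\label{tangent}
D\chi=\bG(\Lambda(\chi,v))+(g,0,l,0).
\end{equation}
We define its penalized cost by
\[
\hat J(v,g,l)=Y(0)+C_0\|\bR(\Lambda(\chi,v))\|_2.
\]

\subsection{Construction of the multipliers}

\begin{proposition}\label{prop:mult}
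Let $\cT\subset\LL(H_1)\times\LL(V^*)\times\LL(\R)$ be a convex cone containing $0$, and suppose that $\hat J\ge0$ on $\cT$. Then there are a multiplier $\Xi$, a solution $(p,q,k)\in\LL(W^*)\times\Sq(\R)$ of \eqref{adj} with $k>0$, and a nonnegative $r\in\LL(\R)$ whose norm is bounded by a structural constant, such that:
\begin{itemize}
\item[(a)] $\xi(t)\in\partial^\diamond\cH(t,\bar\theta(t))+r(t)N(t)$ a.e., and $\eta^h\in k(T)\partial^\flat h(\bar x)$ a.s.;
\item[(b)] $\xi(t)\in\partial^\flat\cH(t,\bar\theta(t))$ at almost every $(t,\omega)$ for which $\Phi(t,\cdot)$ is directionally differentiable at $\bar\theta(t)$;
\item[(c)] $\E\int_0^T\big(\la\xi^v,v\ra+\la g,p\ra+kl\big)dt\ge0$ for all $(v,g,l)\in\cT$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Step 1. A value function.} Let $\bz=(\phi,A,\varrho)\in\mathbb H\times\mathbb A\times\LL(\R)$. We call $(\chi,v,g,l)\in\mathbb X\times\cT$ \emph{feasible for} $\bz$ if
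\begin{equation}\label{feas}
D\chi=\bG(\Lambda(\chi,v)+A)+(g,0,l,0)+\phi,
\end{equation}
and we assign to it the cost
\[
Y(0)+C_0\big\|\big(\bR(\Lambda(\chi,v)+A)+\varrho\big)^+\big\|_2.
\]
Let $\cV(\bz)$ be the infimum of this cost over the feasible elements.

The shifted coefficients in \eqref{feas} satisfy (A1)--(A3) with the same constants. So each $(v,g,l)$ determines exactly one feasible $\chi$. The solution for $\bz'$ solves the system for $\bz$ with a residual of norm at most $C\|\bz-\bz'\|_2$. Recall that $\bR$ does not involve $(Y,Z)$. By \eqref{est-x} and \eqref{est-y}, the cost is therefore Lipschitz in $\bz$, with a structural constant $C_1$ that does not depend on $(v,g,l)$.

We have $\cV(0)=0$, since $\hat J\ge0$ on $\cT$ and $\hat J(0)=0$. Hence $\cV$ is finite and $C_1$-Lipschitz. It is nondecreasing in $\varrho$, and by \eqref{est-y} it is nondecreasing in $\phi^f$ and $\phi^h$.

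The Hilbert space $\cC_0=W^{1,2}(0,T;H)$ is densely and continuously embedded in $\cC$. Define $E_0$ and $\mathbb A_0$ by replacing $\cC$ with $\cC_0$ in $E$ and $\mathbb A$. Then $\mathbb A_0$ is a Hilbert space, densely and continuously embedded in $\mathbb A$. Apply Lemma~\ref{lem:prox} on $\mathbb H\times\mathbb A_0\times\LL(\R)$. We obtain a point $\bz_0=(\phi_0,A_0,\varrho_0)$, a constant $c$, and elements $\pi=(p,q,k,\kappa)\in\mathbb H^*$, $\Xi=(\xi,\eta^h)\in\mathbb A_0^*$ and $r_0\in\LL(\R)$ such that
\begin{equation}\label{prox}
\cV(\bz_0+(\phi,A,\varrho))\ge\cV(\bz_0)+\la\pi,\phi\ra+\la\Xi,A\ra+\la r_0,\varrho\ra-c\big(\|\phi\|_2^2+\|A\|_{\mathbb A_0}^2+\|\varrho\|_2^2\big)
\end{equation}
for all $(\phi,A,\varrho)$ in this space. The Lipschitz property gives $\|\pi\|_2\le C_1$ and $\|r_0\|_2\le C_1$. Monotonicity gives $k,\kappa,r_0\ge0$. Define $K$ by \eqref{K} with these processes, and put $r=r_0+\|(p,q)\|$. Then $\|r\|_2\le2C_1$.

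\textit{Step 2. A pointwise inequality.} For $j\ge1$, choose $(\chi_j,v_j,g_j,l_j)$ feasible for $\bz_0$ with cost at most $\cV(\bz_0)+2^{-j}$. Put
\[
A_j=(a_j,a_j^h)=\Lambda(\chi_j,v_j)+A_0.
\]
For every $A\in\mathbb A_0$, the same element is feasible, with the same cost, for
\[
\bz_0+\big(\bG(A_j)-\bG(A_j+A),\ A,\ \bR(A_j)-\bR(A_j+A)\big).
\]
Insert this point in \eqref{prox} with $A=(d,0)$, where $d\in\LL(E_0)$. Since $\bG$ and $\bR$ are Lipschitz, there is $c'$, independent of $j$ and $d$, such that
\begin{equation}\label{int-ineq}
\E\int_0^T\Big[\la\xi(t),d(t)\ra-K(t,a_j(t)+d(t))+K(t,a_j(t))-c'\|d(t)\|_{E_0}^2\Big]dt\le2^{-j}.
\end{equation}
Define
\[
\beta_j(t)=\sup_{d\in E_0}\Big[\la\xi(t),d\ra-K(t,a_j(t)+d)+K(t,a_j(t))-c'\|d\|_{E_0}^2\Big]\ge0.
\]
The supremum may be taken over a dense sequence in $E_0$ whose first term is $0$. In \eqref{int-ineq}, let $d(t,\omega)$ be the first maximizer among the first $n$ terms of this sequence. Monotone convergence gives $\E\int_0^T\beta_jdt\le2^{-j}$. Hence $\beta_j\to0$ a.e.

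Fix $(t,\omega)$ with $\beta_j(t)\to0$ and put $s_j=(\beta_j(t)+2^{-j})^{1/2}$. Use the vector $s_jd$ in the definition of $\beta_j$ and divide by $s_j$. As $s_j\to0$ and $\beta_j(t)/s_j\to0$, we get
\begin{equation}\label{point}
\la\xi(t),d\ra\le\liminf_{j\to\infty}\frac{K(t,a_j(t)+s_jd)-K(t,a_j(t))}{s_j}
\end{equation}
for all $d\in E_0$. The function $K(t,\cdot)$ is Lipschitz on $E$ with constant $L(\|(p,q)\|+k+2r_0)$. So $\xi(t)$ extends to an element of $E^*$ with at most this norm, and \eqref{point} extends to all $d\in E$.

The same argument with $A=(0,d^h)$ shows that $\eta^h$ extends to an element of $\cC^*$ of norm at most $L\kappa$. It also gives the analogue of \eqref{point} for $\eta^h$, with $\kappa\hat h$ in place of $K$.

Adding a path that vanishes on $[0,t]$ does not change $K(t,\cdot)$. By \eqref{point}, $\eta(t)$ is therefore carried by $[0,t]$. Thus $\Xi$ is a multiplier. Since $K$ is $Lk$-Lipschitz in $(y,z)$, we also have
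\begin{equation}\label{yz}
|\xi^y|\le Lk,\qquad\|\xi^z\|\le Lk\quad\text{a.e.}
\end{equation}

\textit{Step 3. The adjoint equations.} Let $\chi\in\mathbb X$, $(v,g,l)\in\cT$ and $s>0$, and put $\phi=D\chi-(g,0,l,0)$. Add $s(\chi,v,g,l)$ to any element feasible for $\bz_0$. Because $\cT$ is a convex cone, the sum is feasible for $\bz_0+s(\phi,-\Lambda(\chi,v),0)$. The arguments of $\bG$ and $\bR$ are unchanged, so the cost changes by $sY(0)$. Consequently, for every $A\in\mathbb A_0$,
\[
\cV(\bz_0+s(\phi,-A,0))\le\cV(\bz_0)+sY(0)+C_1s\|A-\Lambda(\chi,v)\|_{\mathbb A}.
\]
Compare this with \eqref{prox}, divide by $s$ and let $s\downarrow0$. Then let $A\to\Lambda(\chi,v)$ in $\mathbb A$, which is allowed because $\Xi$ is continuous on $\mathbb A$ by Step 2. The result is
\[
\la\pi,D\chi-(g,0,l,0)\ra\le Y(0)+\la\Xi,\Lambda(\chi,v)\ra.
\]
Taking $\chi=0$ gives (c). Taking $(v,g,l)=0$ and both signs of $\chi$ gives \eqref{dual}. By Proposition~\ref{prop:weak}, the equations \eqref{adj} hold and $\kappa=k(T)$. By \eqref{yz}, $k$ solves a linear equation with bounded coefficients and $k(0)=1$. Hence $k>0$.

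\textit{Step 4. The inclusions.} By \eqref{point}, \eqref{K-inc} and positive homogeneity,
\[
\la\xi(t),d\ra\le\cH^\diamond(t,d)+r(t)\osc_{\Phi(t,\cdot)}(d),\qquad d\in E.
\]
By the Hahn--Banach theorem, a linear minorant of a sum of two continuous sublinear functions is a sum of linear minorants of the two. This gives the first inclusion in (a).

At a point of directional differentiability, $K=\hat\cH$ is positively homogeneous. Then \eqref{point} is the definition of $\xi(t)\in\partial^\flat\cH(t,\bar\theta(t))$, with the sequence $a_j(t)/s_j$. This proves (b). Since $\hat h$ is positively homogeneous and $k(T)>0$, the inclusion for $\eta^h$ follows in the same way.
\end{proof}

\section{Stochastic maximum principle}\label{sec:smp}

\subsection{Formulation of the control problem}

Let $U$ be a nonempty subset of $H_1$, and let $\mathcal U$ be the set of $U$-valued processes in $\LL(H_1)$. All controls are extended to negative times by one fixed function in $L^2(-\infty,0;H_1)$. Given a finite signed measure $\mu$ on $(-\infty,0]$, put
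\[
u_\mu(t)=\int_{(-\infty,0]}u(t+s)\mu(ds).
\]
By Minkowski's inequality, $u_\mu\in\LL(H_1)$. Under (A1)--(A3), Theorem~\ref{thm:wp} gives a unique solution of \eqref{state}--\eqref{cost} for each $u\in\mathcal U$. The problem is to minimize $J(u)=y(0)$ over $\mathcal U$.

For a control $\bar u$ with solution $(\bar x,\bar y,\bar z)$, we use the notation of Section~\ref{sec:der} with
\[
\bar\theta(t)=(\bar x_t,\bar x(t),\bar y(t),\bar z(t),\bar u_\mu(t)).
\]
We write $\bar\theta(t)[u]$ for this vector with its last entry replaced by $u$.

\begin{remark}\label{rem:LSW}
A prescribed history $\gamma(\cdot)$ of the state before time $0$, of finite or infinite length, can be absorbed in the coefficients. To do so, associate with $\bx\in\cC$ the path equal to $\gamma(s)$ for $s\le0$ and to $\bx(s)-\bx(0)+\gamma(0)$ for $s\ge0$. The problem of \cite{LSW} is then the case
\[
b=A(t)x+b_0(t,\bx,v),\qquad\sigma=B(t)x+\sigma_0(t,\bx,v),
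\]
with $b_0$ taking values in $H$. Conditions (H1)--(H4) there, with the square integrability of $f(\cdot,0)$ and $h(0)$ that the cost equation requires, imply (A1)--(A3).
\end{remark}

\subsection{Variational inequality}

Let $\bar u$ be optimal. We let $\cT$ be the set of triples
\begin{equation}\label{cone}
v=c_0\big((u_0)_\mu-\bar u_\mu\big),\qquad g=\sum_{j=1}^mc_jg_j,\qquad l=\sum_{j=1}^mc_jl_j,
\end{equation}
where $m\ge0$, $c_j\ge0$, $u_j\in\mathcal U$ and
\[
g_j(t)=b(t,\bar\theta(t)[u_j(t)])-b(t,\bar\theta(t)),\qquad l_j(t)=f(t,\bar\theta(t)[u_j(t)])-f(t,\bar\theta(t)).
\]
We require that $c_0=0$ unless $U$ is convex, that $m=0$ unless $\mu=\delta_0$, and that
\begin{equation}\label{same}
\sigma(t,\bar\theta(t)[u_j(t)])=\sigma(t,\bar\theta(t))\quad\text{a.e.},\qquad1\le j\le m.
\end{equation}
Then $\cT$ is a convex cone containing $0$.

\begin{lemma}\label{lem:var}
Under (A1)--(A3), we have $\hat J\ge0$ on $\cT$.
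\end{lemma}

\begin{proof}
Fix a triple \eqref{cone}. Let $\chi=(X,Y,Z)$ solve \eqref{tangent} and put $\Theta=\Theta(\chi,v)$. Let $\eps>0$ satisfy $\eps(c_0+\dots+c_m)\le1$.

We first construct a perturbed control. For $n\ge1$ and $1\le j\le m$, let $S_j$ be the set of $t\in[0,T]$ such that the fractional part of $nt/T$ lies in
\[
\big[\eps(c_1+\dots+c_{j-1}),\ \eps(c_1+\dots+c_j)\big).
\]
These sets are disjoint, and their union $S$ has measure $\eps T(c_1+\dots+c_m)$. The function $\psi_j=\eps^{-1}\one_{S_j}-c_j$ is bounded by $1/\eps$, has period $T/n$ and has mean zero. Hence, for every Hilbert-valued process $a\in\LL$, the integral $\int_0^\cdot\psi_ja\,ds$ tends to $0$ in $\Sq$ as $n\to\infty$. This is clear for step processes and follows in general by density.

Choose $\tilde g_j\in\LL(V)$ with $\sum_j\|g_j-\tilde g_j\|_{\LL(V^*)}\le\eps^2$, and set
\[
I(t)=\sum_{j=1}^m\int_0^t\psi_j\tilde g_jds,\qquad I'(t)=\sum_{j=1}^m\int_0^t\psi_jl_jds,\qquad \iota=\sum_{j=1}^m\psi_j(\tilde g_j-g_j).
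\]
Then $\|\iota\|_{\LL(V^*)}\le\eps$. Take $n=n(\eps)$ so large that $\|I\|_{\Sq(V)}+\|I'\|_{\Sq(\R)}\le\eps$. When $m=0$, the set $S$ is empty and $I,I',\iota$ vanish.

Define $u^\eps=u_j$ on $S_j$ and $u^\eps=\bar u+\eps c_0(u_0-\bar u)$ off $S$. This control is admissible. Moreover $u^\eps_\mu=u_j$ on $S_j$ and $u^\eps_\mu=\bar u_\mu+\eps v$ off $S$.

Next, put $\chi^\eps=(X+I,Y-I',Z)$ and $\Theta^\eps=\Theta(\chi^\eps,v)$. Then $\|\Theta^\eps-\Theta\|_2\to0$ as $\eps\downarrow0$, and
\[
D\chi^\eps=\bG(\Lambda(\chi,v))+\Big(\eps^{-1}\sum_j\one_{S_j}g_j+\iota,\ 0,\ \eps^{-1}\sum_j\one_{S_j}l_j,\ -I'(T)\Big).
\]
The triple $(\bar x,\bar y,\bar z)+\eps\chi^\eps$ solves \eqref{sys}, with input $u^\eps_\mu$, for some residual $e$. We evaluate $(b,\sigma,f)$ along this triple and input. Off $S$, the value is that at $\bar\theta$ plus $\eps(\Phi_\eps,f_\eps)(t,\Theta^\eps)$. On $S_j$, by \eqref{same}, it is that at $\bar\theta$ plus $(g_j,0,l_j)$, up to errors of norm at most $\eps L\|\Theta^\eps\|$ in $\Phi$ and in $f$. With
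\[
\zeta^\eps=\|\iota\|_{V^*}+L\|\Theta^\eps-\Theta\|+2L\one_S\|\Theta\|,
\]
we therefore have the pointwise bounds
\begin{align*}
\eps^{-1}\|e^\Phi\|&\le\|\Phi_\eps(t,\Theta)-\Psi(t,\Theta)\|+\zeta^\eps,\\
\eps^{-1}(e^f)^-&\le\big(f_\eps(t,\Theta)-\hat f(t,\Theta)\big)^++\zeta^\eps,\\
\eps^{-1}(e^h)^-&\le\big(h_\eps(X)-\hat h(X)\big)^++L\|I\|_\cC+|I'(T)|.
\end{align*}
We have $\|\zeta^\eps\|_2\to0$. The first terms on the right are dominated by $2L\|\Theta\|$ or by $2L\|X\|_\cC$. Fatou's lemma gives
\[
\limsup_{\eps\downarrow0}\eps^{-1}\big(\|e^\Phi\|_2+\|(e^f)^-\|_2+\|(e^h)^-\|_2\big)\le\|\rho(\cdot,\Theta)\|_2.
\]
By optimality and \eqref{est-y},
\[
0\le J(u^\eps)-J(\bar u)\le\eps Y(0)+C_0\big(\|e^\Phi\|_2+\|(e^f)^-\|_2+\|(e^h)^-\|_2\big).
\]
Divide by $\eps$ and let $\eps\downarrow0$.
\end{proof}

\subsection{Maximum principle}

We can now state the main result. We set $\xi^v(t)=0$ for $t>T$.

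\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\bar u$ be an optimal control. Then there exist a multiplier $(\xi,\eta^h)$, a solution
\[
(p,q,k)\in\LL(V)\times\LL(\mathcal L_2^0(H))\times\Sq(\R)
\]
of \eqref{adj} with $k>0$, and a nonnegative $r\in\LL(\R)$ with $\|r\|_2\le C(T,L,\alpha,\lambda)$, such that
\[
\eta^h\in k(T)\,\partial^\flat h(\bar x)\quad\text{a.s.},
\]
and the following statements hold for a.e.\ $(t,\omega)$.
\begin{itemize}
\item[(i)] $\xi(t)\in\partial^\diamond\cH(t,\bar\theta(t))+r(t)N(t)$.
\item[(ii)] If $(b,\sigma)(t,\cdot)$ is directionally differentiable at $\bar\theta(t)$, then $\xi(t)\in\partial^\flat\cH(t,\bar\theta(t))$.
\item[(iii)] If $U$ is convex, then
\begin{equation}\label{VI}
\Big\la\E^{\cF_t}\Big[\int_{(-\infty,0]}\xi^v(t-s)\mu(ds)\Big],\,u-\bar u(t)\Big\ra\ge0\quad\text{for all }u\in U.
\end{equation}
\item[(iv)] If $\mu=\delta_0$ and $U$ is a Borel set, then
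\[
\cH(t,\bar\theta(t)[u])\ge\cH(t,\bar\theta(t))\quad\text{for all }u\in U\text{ with }\sigma(t,\bar\theta(t)[u])=\sigma(t,\bar\theta(t)).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:var}, Proposition~\ref{prop:mult} applies to the cone \eqref{cone}. It gives all the assertions except (iii) and (iv), which we deduce from its part (c).

Let $U$ be convex, and let $\ell(t)$ be a progressively measurable version of the conditional expectation in \eqref{VI}. Admissible controls agree at negative times. So Fubini's theorem gives, for $u_0\in\mathcal U$,
\begin{equation}\label{fub}
\E\int_0^T\la\xi^v,(u_0)_\mu-\bar u_\mu\ra dt=\E\int_0^T\la\ell,u_0-\bar u\ra dt.
\end{equation}
The left side is nonnegative by (c). For fixed $u\in U$, take $u_0=u$ on the set $\{\la\ell,u-\bar u\ra<0\}$ and $u_0=\bar u$ elsewhere. It follows that this set is null. Letting $u$ run through a countable dense subset of $U$ proves (iii).

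Now let $\mu=\delta_0$ and let $U$ be Borel. Consider the set of $(t,\omega,u)$ that violate (iv) and satisfy $\|u\|\le n$. It is measurable for the product of the progressive and Borel $\sigma$-fields. By the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, its projection is measurable for the completed progressive $\sigma$-field, and it has a measurable selection there.

Suppose the projection is not null. Then there is a progressively measurable selection on a progressively measurable set of positive measure. Extend it by $\bar u$ to a control $u_1\in\mathcal U$. This control satisfies \eqref{same}, and $\E\int_0^T(\la g_1,p\ra+kl_1)dt<0$. This contradicts (c). Since $n$ is arbitrary, (iv) follows.
\end{proof}

\begin{corollary}\label{cor:smooth}
In Theorem~\ref{thm:main}, suppose that $b,\sigma,f$ are G\^ateaux differentiable at $\bar\theta(t)$ a.e., and that $h$ is G\^ateaux differentiable at $\bar x$ a.s. Then the linear system formed by \eqref{adj} and
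\[
\xi(t)=\partial_\theta\cH(t,\bar\theta(t)),\qquad\eta^h=k(T)h'(\bar x)
\]
has a unique solution in $\LL(W^*)\times\Sq(\R)$. This solution satisfies (iii) and (iv).
\end{corollary}

\begin{proof}
Only uniqueness needs proof. The process $k$ solves a linear equation with bounded coefficients, so it is determined. Let $(p,q)$ be the difference of two solutions. Here $\Psi$ is a.e.\ the derivative of $\Phi$, and \eqref{dual} gives
\[
\E\int_0^T\big\la(\phi^b,\phi^\sigma)-\Psi(t,\Theta(\chi,0)),(p,q)\big\ra dt=0\quad\text{for all }\chi=(X,0,0)\in\mathbb X.
\]
By Theorem~\ref{thm:wp}, the first factor can be any element of $\LL(W)$. Hence $(p,q)=0$.
\end{proof}

\begin{remark}
Consider the setting of Remark~\ref{rem:LSW} under all the hypotheses of \cite{LSW}. Then $\xi^x=A^*p+B^*q$. In the notation of \cite[Proposition 4.2 and Section 5]{LSW}, the restriction of $\m$ to $(0,T]$ is
\[
\big[\rho^*_{b,s}(p)+\rho^*_{\sigma,s}(q)+\rho^*_{f,s}(k)\big]ds+k(T)\,\partial_{x^1}h(T)\,\mu_2(d(s-T)).
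\]
The projection $dF$ is obtained by applying $\E^{\cF_s}$ to the two densities. After $k$ is replaced by $-k$, the system \eqref{adj} becomes the adjoint system of \cite{LSW}, and \eqref{VI} becomes \cite[Theorem 5.1]{LSW}.

Conditions (C0)--(C2) thus serve only to give the running part of $\m$ a square integrable density. Corollary~\ref{cor:smooth} also covers coefficients such as $x(t/2)$ and $x(\lfloor t\rfloor)$. For the second one, $p$ may jump at the integers.
\end{remark}

\subsection{Sufficient conditions}

The usual convexity argument, as in \cite[Theorem 5.2]{LSW}, carries over to the inclusion.

\begin{theorem}
Assume (A1)--(A3) and let $\bar u\in\mathcal U$. Suppose that a multiplier and a triple $(p,q,k)\in\LL(W^*)\times\Sq(\R)$ with $k\ge0$ satisfy \eqref{adj}, \eqref{VI} and
\[
\xi(t)\in\partial^\diamond\cH(t,\bar\theta(t))\ \text{a.e.},\qquad\eta^h\in k(T)\partial^\diamond h(\bar x)\ \text{a.s.}
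\]
If $h$ is convex a.s.\ and $\cH(t,\cdot)$ is convex a.e., then $\bar u$ is optimal.
\end{theorem}

\begin{proof}
Let $u\in\mathcal U$, with solution $(x,y,z)$ and argument process $\theta$. Apply \eqref{dual} to $\chi=(x-\bar x,y-\bar y,z-\bar z)$. This gives
\begin{align*}
J(u)-J(\bar u)={}&\E\int_0^T\big[\cH(t,\theta)-\cH(t,\bar\theta)-\la\xi,\theta-\bar\theta\ra\big]dt\\
&+\E\big[k(T)(h(x)-h(\bar x))-\la\eta^h,x-\bar x\ra\big]+\E\int_0^T\la\xi^v,u_\mu-\bar u_\mu\ra dt.
\end{align*}
The first two terms are nonnegative by convexity. The third is nonnegative by \eqref{fub} and \eqref{VI}.
\end{proof}

\subsection{The defect term cannot be omitted}

In this subsection $V=H$ is a Euclidean space, $w$ is a real Brownian motion, $U=[-1,1]$, $\mu=\delta_0$, $\gamma=0$ and $f=0$. Superscripts on $x,p,q$ denote coordinates.

Fix $\vartheta\in\{1,\frac12,\frac14,\dots\}$ and put $\tau_n=\vartheta2^{-n-3}$ for $n\ge0$. Given signs $\varsigma_n\in\{-1,1\}$, define $\psi(s)=0$ for $s\le0$, $\psi(s)=\varsigma_0$ for $s\ge1$, and
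\[
\psi(s)=(2s-2^{-n})\varsigma_n+(2^{-n}-s)\varsigma_{n+1},\qquad2^{-n-1}<s\le2^{-n}.
\]
This function is $3$-Lipschitz. The two weights are nonnegative and add up to $s$. Hence, if $(\varsigma_n,\varsigma_{n+1})$ is uniformly distributed on $\{-1,1\}^2$, then
\begin{equation}\label{avg}
\text{the mean of }|c+\vartheta\psi(s)|\text{ is at least }\tfrac12\vartheta s\ge\tfrac14\vartheta s+\tau_n
\end{equation}
for every constant $c$ and every $s\in(2^{-n-1},2^{-n}]$. In both examples the cost is
\[
J(u)=\E\big[6|x^1(T)|-\vartheta x^2(T)\big].
\]

\begin{example}\label{ex1}
Let $T=2$, $H=\R^3$ and $\varsigma_n=\varsigma_n(t)=(-1)^{\lfloor2t/\tau_n\rfloor}$. Consider
\[
dx^1=\one_{(1,2]}\big(x^3+\vartheta\psi(x^2)\big)dw,\qquad dx^2=\one_{[0,1]}u\,dt,\qquad dx^3=\one_{(1,2]}u\,dt.
\]
The coefficients are deterministic, the drift is linear, and the diffusion does not contain the control.
\end{example}

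\begin{example}\label{ex2}
Let $T=3$, $H=\R^2$ and $\varsigma_n=\sgn\big(w(2-\tau_{n+1})-w(2-\tau_n)\big)$, with $\sgn0=1$. Consider
\[
dx^1=\big(\one_{(1,2]}u+\one_{(2,3]}\vartheta\psi(x^2)\big)dt+\one_{(2,3]}u\,dw,\qquad dx^2=\one_{[0,1]}u\,dt.
\]
Here the diffusion is linear.
\end{example}

In both examples, (A1)--(A3) hold with constants independent of $\vartheta$. Every element of $N(t)$ has only an $x^2$-component, and its absolute value is at most $6\vartheta$.

\begin{proposition}\label{prop:counter}
In Examples~\ref{ex1} and~\ref{ex2}, the control $\bar u=0$ is optimal. Suppose that a multiplier, a triple $(p,q,k)\in\LL(W^*)\times\Sq(\R)$ and a process $r\ge0$ satisfy \eqref{adj}, \eqref{VI} and
\[
\xi(t)\in\partial^\circ\cH(t,\bar\theta(t))+r(t)N(t)\ \text{a.e.},\qquad\eta^h\in k(T)\partial^\circ h(\bar x)\ \text{a.s.}
\]
Then $\E\int_0^Tr(t)dt\ge1/6$.
\end{proposition}

Thus the inclusion fails with $r=0$, even for Clarke's gradient. Moreover, $r$ cannot be made small as the oscillation tends to zero.

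\begin{proof}
We have $J(0)=0$. For an arbitrary control, $s=x^2(1)=x^2(T)$ is $\cF_1$-measurable and at most $1$. To prove optimality, it suffices to show that $\E|x^1(T)|\ge\vartheta\,\E s^+/6$. Let $\Omega_n=\{2^{-n-1}<s\le2^{-n}\}$.

In Example~\ref{ex1}, divide $[1,2]$ into intervals of length $\tau_n$. On each of them, $(\varsigma_n,\varsigma_{n+1})$ takes each of its four values a quarter of the time, and $x^3$ varies by at most $\tau_n$. By \eqref{avg},
\[
\int_1^2|x^3+\vartheta\psi(s)|dt\ge\tfrac14\vartheta s\quad\text{on }\Omega_n.
\]
So the quadratic variation of $x^1$ reaches $(\vartheta s^+/4)^2$ at a stopping time $\tau\in[1,2]$. For real $c$, the process $\exp(icx^1+\frac12c^2\la x^1\ra)$, stopped at $\tau$, is a bounded martingale. Hence, given $\cF_1$, the variable $x^1(\tau)$ is centered Gaussian with variance $(\vartheta s^+/4)^2$. Since $|x^1|$ is a submartingale,
\[
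\E|x^1(2)|\ge\E|x^1(\tau)|=\sqrt{2/\pi}\;\frac{\vartheta\,\E s^+}{4}\ge\frac{\vartheta\,\E s^+}{6}.
\]

In Example~\ref{ex2}, we have $\E^{\cF_2}x^1(3)=x^1(2)+\vartheta\psi(s)$ and $|x^1(2)-x^1(2-\tau_n)|\le\tau_n$. The pair $(\varsigma_n,\varsigma_{n+1})$ is uniformly distributed and independent of $\cF_{2-\tau_n}$. By \eqref{avg},
\[
\E\big[|x^1(3)|\,\big|\,\cF_{2-\tau_n}\big]\ge\tfrac14\vartheta s\quad\text{on }\Omega_n.
\]
This proves optimality in both examples.

We turn to the adjoint system. The inclusions give $\eta=0$, $\xi^y=0$ and $\xi^z=0$. So $k=1$, and $\eta^h$ is a point mass at $T$ with second coordinate $-\vartheta$. Therefore $p$ is continuous on $[0,T)$, with
\[
dp=-\xi^xdt+q\,dw,\qquad p^2(T-)=-\vartheta.
\]
The Hamiltonian is the sum of a linear function and a function of $x^2$. Hence every component of $\xi$ other than $\xi^{x,2}$ is an ordinary partial derivative of $\cH$. Since $0$ is an interior point of $U$, \eqref{VI} gives $\xi^v=0$.

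In Example~\ref{ex1}, this means that $p^2=0$ on $[0,1]$ and $p^3=0$ on $(1,2)$. The drift of $p^3$ on $(1,2)$ is $-q^1$, so $q^1=0$ there.

In Example~\ref{ex2}, it means that $p^2=0$ on $[0,1]$, $p^1=0$ on $(1,2]$ and $q^1=0$ on $(2,3)$. Since $\xi^{x,1}=0$, we also get $p^1=0$ on $(2,3)$.

In both cases the coefficient of $\psi$ in $\cH$ vanishes a.e. Thus $|\xi^{x,2}|\le6\vartheta r$, and
\[
0=\E p^2(1)=-\vartheta+\E\int_1^T\xi^{x,2}dt\le-\vartheta+6\vartheta\,\E\int_0^Tr\,dt.\qedhere
\]
\end{proof}

\section{Some applications}\label{sec:app}

Sums and compositions of Lipschitz, directionally differentiable maps have the same two properties. The class contains all convex Lipschitz functionals. By dominated convergence, it also contains the Nemytskii operators on $L^2(0,1)$ generated by Lipschitz functions that have one-sided derivatives everywhere. Part (ii) of Theorem~\ref{thm:main} therefore applies throughout the two examples below. In both, $w$ is a real Brownian motion.

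\subsection{A quasilinear SPDE with kinks and a variable delay}

Let $V=H_0^1(0,1)$ and $H=H_1=L^2(0,1)$, and let $\nabla$ denote the spatial derivative. Consider
\[
dx(t)=\big[\nabla\beta(\nabla x(t))+\varphi(x(\tau(t)))+u_\mu(t)\big]dt+c_1\nabla x(t)\,dw(t),
\]
where $\tau$ is any Borel function with $0\le\tau(t)\le t$. Assume that $\beta$ and $\varphi$ are Lipschitz, with one-sided derivatives $\beta'_\pm$ and $\varphi'_\pm$ everywhere, and that $\inf\beta'_\pm>c_1^2/2$. Let $U$ be convex, and take
\[
f=-c_2|z|,\qquad h(\bx)=\max_{s\le T}\la\bx(s),e\ra,
\]
with $c_2>0$ and $e\in H\setminus\{0\}$. Then (A1)--(A3) hold.

Let $\bar u$ be optimal. By Theorem~\ref{thm:main}(ii), for a.e.\ $(t,\omega)$ and all $d\in V$,
\[
\la\xi^x,d\ra-c_1\la q,\nabla d\ra\le\int_0^1\max_\pm\big\{-\beta'_\pm(\nabla\bar x)\,\nabla p\,\nabla d\big\}.
\]
Regard the left side as a functional of $\nabla d$, and extend it to $L^2(0,1)$ under the same bound by the Hahn--Banach theorem. Argue in the same way for the path variable. We obtain
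\[
\xi^x(t)=\nabla\big(\mathsf a\nabla p(t)\big)-c_1\nabla q(t),\qquad\eta(t)=\mathsf c\,p(t)\,\delta_{\tau(t)}.
\]
Here, almost everywhere in space, $\mathsf a$ lies between $\beta'_\pm(\nabla\bar x(t))$ and $\mathsf c$ lies between $\varphi'_\pm(\bar x(\tau(t)))$. The terminal multiplier is $\eta^h=k(T)e\,\nu$, where $\nu$ is a probability measure on the set of maximizers of $\la\bar x(\cdot),e\ra$. Inequality \eqref{VI} holds with $\xi^v=p$.

Finally, $dk=-c_2\varsigma k\,dw$, where $\varsigma=\sgn\bar z$ on $\{\bar z\ne0\}$. Because the inclusion is not convexified, $\varsigma\in\{-1,1\}$ also on $\{\bar z=0\}$.

\subsection{Dynamics depending on the running maximum}

Let $V=H=\R$ and $M_t(\bx)=\max_{s\le t}\bx(s)$. Suppose that $b,\sigma,f$ depend on the path only through $M_t(\bx)$, and that they are continuously differentiable in $(M,x,y,z,v)$ with bounded derivatives. Assume (A1), and let $h$ be Lipschitz uniformly in $\omega$. The diffusion may vanish, so the set
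\[
\Sigma_t=\{s\le t:\bar x(s)=M_t(\bar x)\}
\]
need not be a single point.

Let $c(t)$ be the partial derivative of $\cH$ with respect to $M$ along an optimal trajectory. The directional derivative of $M_t$ at $\bar x$ is $a\mapsto\max_{\Sigma_t}a$. By Theorem~\ref{thm:main}(ii), for a.e.\ $(t,\omega)$ there are $a_j\in\cC$ such that
\[
\la\eta(t),d\ra\le\liminf_{j\to\infty}c(t)\Big[\max_{\Sigma_t}(a_j+d)-\max_{\Sigma_t}a_j\Big],\qquad d\in\cC.
\]
If $c(t)\ge0$, the right side is at most $c(t)\max_{\Sigma_t}d$. Hence $\eta(t)=c(t)\nu_t$ for a probability measure $\nu_t$ on $\Sigma_t$.

If $c(t)<0$, let $s_j$ maximize $a_j$ on $\Sigma_t$, and let $s^*$ be a cluster point of $(s_j)$. The bracket is at least $d(s_j)$, so $\la\eta(t),d\ra\le c(t)d(s^*)$ for every $d$. Thus $\eta(t)=c(t)\delta_{s^*}$. In this case the whole multiplier sits at one time at which the maximum is attained, whereas Clarke's gradient would allow any probability measure on $\Sigma_t$.

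\end{document}
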